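# ELLIPTIC OPTIMAL CONTROL WITH $L^p(\Omega)$, $p\in[0,1)$, CONTROL COST: AN EXISTENCE CRITERION AND THE PRICE OF NONEXISTENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic tracking problems with distributed control and control cost $\int_\Omega(\frac\alpha2u^2+\beta|u|^p)$, $p\in[0,1)$, are studied for linear second order elliptic equations in divergence form, with $C^1$ coefficients and no lower order terms. For $p=0$, Ito and Kunisch proved existence of an optimal control under a hypothesis on the level sets of the unknown adjoint state. Here a pointwise condition on the data is given which guarantees existence for all positive multiples of $(\alpha,\beta)$. For a class of targets containing the piecewise $H^2$ functions, the condition is also necessary for this property. For the Poisson equation in dimension at most three and targets in $H^2_{loc}$, adding $\frac\gamma2|\nabla u|^2_{L^2}$ to the cost is shown to raise the optimal value by $c\,\gamma^{2/5}+o(\gamma^{2/5})$. The constant $c$ vanishes exactly when an optimal control exists. It is determined by a cell problem, which is solved in closed form in dimension one.

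**Key words.** $L^0$ minimization, sparse optimal control, existence, singular control, relaxation, microstructure

**AMS subject classifications.** 49J20, 49J30, 49J45, 49K20

## 1. Introduction.

Control costs of $L^p$ type with $p<1$ favor controls of small support, and for $p=0$ they charge for the measure of the support itself. They are not weakly lower semicontinuous, so minimizing sequences may oscillate and an optimal control need not exist. One can respond by convexifying the cost or by adding a gradient term that suppresses oscillations. Both remedies change the problem. It is therefore useful to know when they are needed and how large their effect is.

Ito and Kunisch [10] considered quadratic tracking with a linear state equation and the cost $\frac\alpha2|u|_{L^2}^2+\beta\operatorname{meas}\{u\ne0\}$. Their existence theorem [10, Theorem 2.7] applies if the set $\mathcal S$ on which the relaxed adjoint state has modulus $\sqrt{2\alpha\beta}$ is null. Otherwise they show that the relaxed control is suboptimal by at most $\beta\operatorname{meas}\mathcal S$ [10, Theorem 2.12], and they obtain existence after $H^1$ regularization with a fixed weight. Casas and Wachsmuth [5] extended the existence result to semilinear equations under the same hypothesis. An example without a solution is given in [17], algorithms are analyzed in [16, 17], and genericity of the related bang-bang property is studied in [7]. The hypothesis on $\mathcal S$ can be checked only after the relaxed problem has been solved, and it is not necessary.

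In section 2 we give a criterion in terms of the data. The state equation is $Ex+u=g$, where $E$ is an elliptic operator in divergence form with $C^1$ coefficients and no lower order terms. For a piecewise $H^2$ target $z$ the result reads as follows. The problem with parameters $(t\alpha,t\beta)$ has a solution for every $t>0$ if and only if
$$|g-Ez|\notin(0,\sigma)\quad\text{a.e.},\qquad \sigma=\big(2\beta(1-p)/\alpha\big)^{1/(2-p)} .$$
If this condition fails, there is no solution for any sufficiently small $t$. Sufficiency rests on the fact that state and target agree on $\mathcal S$, which Clason and Kunisch [6] used for multi-bang control. The main point is necessity. It is proved by a local energy estimate of the type introduced by Bernis [3] for equations of higher order.

Section 3 deals with a fixed pair $(\alpha,\beta)$, for $E=-\Delta$, dimension $n\le3$, and $z\in H^2_{loc}(\Omega)$. No assumption is made on $\mathcal S$. We let the weight $\gamma$ of the $H^1$ regularization tend to zero and determine the term of order $\gamma^{2/5}$ in the optimal value. Its coefficient vanishes if and only if the original problem has a solution. When there is none, we also obtain the leading terms of the state error and of the gradient norm of the regularized controls. To our knowledge neither the necessity result nor this expansion has appeared before.

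The methods of section 3 come from the theory of microstructure. The treatment of interfaces follows Modica [14]. Averaging over rescaled windows follows Müller [15] and Alberti and Müller [2], who studied one-dimensional problems with an $H^{-1}$ interaction. The comparison of free and clamped cell problems is in the spirit of Alberti, Choksi, and Otto [1]. In our problem the interaction is of $H^{-2}$ type, the local volume fraction is merely measurable, and $\mathcal S$ need not have interior points. The rounding procedure that handles this uses an idea from the Markov moment problem [12]. For rates in the regularization of chattering controls of ordinary differential equations we refer to [4].

Our setting is narrower than that of [10] in one respect. Abstract state and control operators are admitted there, while we use ellipticity and let control and observation act on the whole domain.

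## 2. $L^p(\Omega)$ optimal control.

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain and let $E=-\operatorname{div}(a\nabla\,\cdot)$, with $a\in C^1(\bar\Omega)^{n\times n}$ symmetric and uniformly positive definite. Let $g,z\in L^2(\Omega)$. For $u\in L^2(\Omega)$, let $x(u)\in H^1_0(\Omega)$ solve $Ex+u=g$. For $t>0$ we consider
$$\min_{u\in L^2(\Omega)}\ J(u)=\frac12|x(u)-z|^2_{L^2}+t\int_\Omega h(u)\,d\omega ,\tag{$P_t$}$$
where
$$h:\mathbb R\to[0,\infty]\ \text{ is lower semicontinuous},\quad h\not\equiv\infty,\quad h(v)\ge cv^2-C\ \text{ with } c>0. \tag{2.1}$$
The case of main interest is
$$h(v)=\frac\alpha2v^2+\beta|v|^p,\qquad \alpha,\beta>0,\quad p\in[0,1),\quad 0^0=0. \tag{2.2}$$

### 2.1. Relaxation and optimality system.

Let $h^{**}$ be the convex envelope of $h$. Let $I_j$ be the maximal open intervals on which $h^{**}$ is finite and affine, and let $s_j$ be the corresponding slopes. There are at most countably many. By (2.1) each $I_j$ is bounded, and $h=h^{**}$ outside their union; see [8, Chapter IX]. We set
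$$D=\{v: h^{**}(v)<h(v)\}\subset\textstyle\bigcup_jI_j .$$
In the case (2.2), the quotient $h(v)/v$ has a unique minimizer $\sigma$ on $(0,\infty)$, and
$$\sigma=\Big(\frac{2\beta(1-p)}{\alpha}\Big)^{\frac1{2-p}},\qquad \tau:=\frac{h(\sigma)}\sigma=h'(\sigma),\qquad h''>0\ \text{ on }[\sigma,\infty).\tag{2.3}$$
Hence $h^{**}(v)=\tau|v|$ for $|v|\le\sigma$, and $D=\{0<|v|<\sigma\}$. For $p=0$ one has $\tau=\sqrt{2\alpha\beta}$.

Replacing $h$ by $h^{**}$ in $J$ gives a coercive, strictly convex functional $J^{**}$. Its unique minimizer $u_t$, the relaxed control, is characterized by
$$Ex_t+u_t=g,\qquad E\lambda_t=z-x_t,\qquad -\lambda_t\in t\,\partial h^{**}(u_t)\ \text{ a.e.},\tag{2.4}$$
with $x_t,\lambda_t\in H^1_0(\Omega)\cap H^2_{loc}(\Omega)$. We put $\mathcal F_t=\{\omega:u_t(\omega)\in D\}$ and
$$W(\omega,v)=t\,h(v)+\lambda_t(\omega)v-\min_{v'\in\mathbb R}\big(t\,h(v')+\lambda_t(\omega)v'\big)\ \ge 0 .$$
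The following proposition is standard; compare [5, 8, 10].

**PROPOSITION 2.1.** *For every $u\in L^2(\Omega)$,*
$$J(u)-\inf J=\frac12|x(u)-x_t|^2_{L^2}+\int_\Omega W(\cdot,u)\,d\omega.\tag{2.5}$$
*Problem $(P_t)$ has a solution if and only if $\operatorname{meas}\mathcal F_t=0$, and then $u_t$ is the only solution.*

*Proof.* By (2.4), the minimum in the definition of $W$ equals $th^{**}(u_t)+\lambda_tu_t$. Expanding the tracking term at $u_t$ gives (2.5) with $J^{**}(u_t)$ in place of $\inf J$.

To see that these numbers agree, take a grid of mesh $1/k$. For each cube $Q$ and each $j$, replace $u_t$ on $Q\cap\{u_t\in I_j\}$ by a function with the same integral whose values are the endpoints of $I_j$. The resulting controls $v_k$ satisfy $\int h(v_k)=\int h^{**}(u_t)$. They are thus bounded in $L^2(\Omega)$, and they converge weakly to $u_t$. Hence $J(v_k)\to J^{**}(u_t)$.

Since $J\ge J^{**}$, a minimizer of $J$ must equal $u_t$. Finally, $J(u_t)=J^{**}(u_t)$ holds exactly when $\mathcal F_t$ is null. ∎

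### 2.2. Existence of a minimizer.

We use two facts about a function $v\in H^k_{loc}$. Its derivatives of orders $1,\dots,k$ vanish a.e. on each of its level sets [9, Lemma 7.7]. Moreover, at almost every $\omega_0$ its Taylor polynomial $q$ of degree $k$, formed with the weak derivatives, satisfies [19, Theorem 3.4.2]
$$r^{-n}\int_{B(\omega_0,r)}|v-q|^2\,d\omega=o(r^{2k})\quad\text{as } r\to0.\tag{2.6}$$

Let $\Omega_z$ be the set of points $\omega_0$ for which there is a polynomial $q$ of degree at most two such that $(z-q)/|\omega-\omega_0|^2$ has approximate limit zero at $\omega_0$. This polynomial is unique, and we define
$$u^\dagger(\omega_0)=g(\omega_0)-(Eq)(\omega_0),\qquad \mathcal G=\{\omega\in\Omega_z:u^\dagger(\omega)\in D\}.$$
We call $z$ *regular* if, at almost every point of $\Omega_z$, (2.6) holds with $v=z$, $k=2$, and this $q$. We call $z$ *piecewise $H^2$* if $z\in H^2_{loc}(\Omega\setminus Z)$ for a closed null set $Z$. Such a target is regular, and $u^\dagger=g-Ez$ a.e. in $\Omega\setminus Z$.

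**LEMMA 2.2.** *For all $t$ and $j$, almost every point of $\{\lambda_t=-ts_j\}$ lies in $\Omega_z$, and $u_t=u^\dagger$ there.*

*Proof.* Almost everywhere on this set $E\lambda_t=0$, and hence $x_t=z$. At a density point of $\{x_t=z\}$ where (2.6) holds for $x_t$, the Taylor polynomial of $x_t$ is the approximate Taylor polynomial of $z$. There $u^\dagger=g-Ex_t=u_t$. ∎

For the converse we need a local estimate with an exponent larger than one. Let $B_r=B(0,r)$.

**LEMMA 2.3.** *Let $E$ be an operator of the above form on $B_1$, and let $\kappa>0$. Suppose that $w,y\in H^2(B_1)$ and $b,f,\rho\in L^2(B_1)$ satisfy*
$$Ew=y+\rho,\qquad Ey=b-f,\qquad bw\le-\kappa|w|\quad\text{a.e.}$$
*If $w,f,\rho$ have $L^2(B_1)$-norm at most $\delta$, then*
$$|w|_{L^2(B_{1/2})}\le C\delta^{1+\frac2{n+2}},$$
*where $C$ depends only on $n$, $\kappa$, the ellipticity constant, and the $C^1$-norm of $a$.*

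*Proof.* Choose $\zeta\in C_c^\infty(B_1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_{1/2}$. Put $X=|\zeta^2Ew|_{L^2}$ and $Y=|\zeta\nabla w|_{L^2}$. Integration by parts in $\int\zeta^2w\,Ew$ gives $Y^2\le C\delta(X+Y)$, and so $Y^2\le C\delta(X+\delta)$. Further,
$$E(\zeta^4w)=\zeta^2(\zeta^2Ew+R),\qquad |R|\le C(\zeta|\nabla w|+|w|),$$
so that $|R|_{L^2}^2\le C\delta(X+\delta)$. Testing the equation for $y$ with $\zeta^4w$ and inserting $y=Ew-\rho$, we find
$$(\zeta^2Ew-\zeta^2\rho,\ \zeta^2Ew+R)_{L^2}=\int(b-f)\zeta^4w\le-\kappa\int\zeta^4|w|+\delta^2 .$$
Young's inequality yields $X^2+\kappa\int\zeta^4|w|\le C\delta^2$, and hence $Y\le C\delta$. The function $v=\zeta^4w$ therefore satisfies $|v|_{L^1}\le C\delta^2$ and $|\nabla v|_{L^2}\le C\delta$. The claim follows from Nash's inequality $|v|_{L^2}^{1+2/n}\le C|v|_{L^1}^{2/n}|\nabla v|_{L^2}$. ∎

**THEOREM 2.4.** *Let (2.1) hold and let $g,z\in L^2(\Omega)$.*

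(i) *For every $t>0$, almost every point of $\mathcal F_t$ lies in $\mathcal G$, and $u_t=u^\dagger$ there. If $\mathcal G$ is null, then $(P_t)$ has a unique solution for every $t>0$, and it is given by (2.4).*

(ii) *Assume that $z$ is regular and lies in the $L^2$-closure of $\{x(u):h^{**}(u)\in L^1(\Omega)\}$. The second condition always holds if $h$ is finite. Then $\chi_{\mathcal F_{t_k}}\to\chi_{\mathcal G}$ a.e. for every sequence $t_k\to0^+$. In particular, if $\mathcal G$ is not null, there is $t_0>0$ such that $(P_t)$ has no solution for any $t\in(0,t_0)$.*

*Proof.* On $\{u_t\in I_j\}$ we have $\lambda_t=-ts_j$ by (2.4). Thus (i) follows from Lemma 2.2 and Proposition 2.1.

We turn to (ii). If $h$ is finite, then $h^{**}(u)\in L^1(\Omega)$ for all bounded $u$, and the states of these controls are dense in $L^2(\Omega)$. Under the closure assumption, the inequality $J^{**}(u_t)\le J^{**}(u)$ shows that $x_t\to z$. Hence $\lambda_t\to0$ in $L^2(\Omega)$ as $t\to0$.

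Let $\omega_0\in\mathcal G$ be an $L^2$-Lebesgue point of $g$ at which (2.6) holds for $z$, with polynomial $q$. Almost every point of $\mathcal G$ is of this kind. Let $v_0=u^\dagger(\omega_0)\in I_j$ and $\kappa=\operatorname{dist}(v_0,\partial I_j)$, and put
$$w=\lambda_t+ts_j,\quad y=q-x_t,\quad \rho=z-q,\quad b=u_t-v_0,\quad f=g-Eq-v_0 .$$
Then $Ew=y+\rho$ and $Ey=b-f$. Monotonicity of $\partial h^{**}$ gives $w\,(u_t-v)\le0$ for all $v\in\bar I_j$. Taking $v=v_0-\kappa\operatorname{sign}w$, we obtain $bw\le-\kappa|w|$.

For small $r>0$ define on $B_1$
$$(w_r,y_r,\rho_r,b_r,f_r)(\xi)=(r^{-4}w,\ r^{-2}y,\ r^{-2}\rho,\ b,\ f)(\omega_0+r\xi).$$
These functions satisfy the equations and the sign condition of Lemma 2.3 for the coefficient $a(\omega_0+r\,\cdot)$, and the constant $C$ of that lemma is independent of $r$ and $t$. Fix $\delta>0$ with $2^{4+n/2}C\delta^{2/(n+2)}\le1$.

The functions $\rho_r$ and $f_r$ do not depend on $t$ and tend to zero in $L^2(B_1)$ as $r\to0$. Choose $r_0$ so that their norms are at most $\delta$ for all $r\le r_0$. Then choose $t(\omega_0)>0$ so that $|w_{r_0}|_{L^2(B_1)}\le\delta$ for all $t\le t(\omega_0)$. Since
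$$|w_{r/2}|_{L^2(B_1)}=2^{4+n/2}|w_r|_{L^2(B_{1/2})},$$
Lemma 2.3 and induction give $|w_{2^{-i}r_0}|_{L^2(B_1)}\le\delta$ for all $i\ge0$. Consequently $\lambda_t(\omega_0)=-ts_j$ whenever $t\le t(\omega_0)$ and $\omega_0$ is a Lebesgue point of $\lambda_t$.

Given a sequence $t_k\to0^+$, we discard countably many null sets and apply Lemma 2.2. For almost every $\omega_0\in\mathcal G$ we obtain $u_{t_k}(\omega_0)=u^\dagger(\omega_0)\in D$ for all large $k$. Together with (i), this proves the convergence. The last assertion follows from Proposition 2.1. ∎

**COROLLARY 2.5.** *Let $h$ be given by (2.2) and let $z$ be piecewise $H^2$. Then $(P_t)$ has a solution for every $t>0$ if and only if $|g-Ez|\notin(0,\sigma)$ a.e. in $\Omega\setminus Z$. There is a solution for all $\alpha,\beta>0$ if and only if $Ez=g$ a.e. in $\Omega\setminus Z$.*

*Proof.* The first claim is Theorem 2.4. The second follows because $\sigma$ takes every positive value as $(\alpha,\beta)$ varies. ∎

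*Remark* 2.6. If $g=0$, every piecewise constant target admits an optimal control for all $\alpha$, $\beta$, and $p$. In contrast, consider the target $10\,\omega_1\sin(5\omega_1)\cos(7\omega_2)$ of [10, Example 2.14], where $E=-\Delta$ and $g=0$. Its Laplacian is analytic, is not identically zero, and has zeros in the unit square. Thus for every ratio $\beta/\alpha$ the problem has no solution once $\alpha$ is small enough.

*Remark* 2.7. The bang-bang-bang problem of [10, section 3] corresponds to $h(v)=\beta|v|^0$ on an interval $[v_-,v_+]$ with $v_-<0<v_+$, and $h=\infty$ elsewhere. Here $D=(v_-,0)\cup(0,v_+)$. Part (i) of Theorem 2.4 applies to all targets, and part (ii) applies to those reached by an admissible control. We do not know whether regularity of $z$ can be dropped in (ii).

## 3. $L^p$: Vanishing $H^1$ regularization.

From now on $n\le3$, $E=-\Delta$, $h$ is given by (2.2), and $t=1$. We write $(u^*,x^*,\lambda)$ for the solution of (2.4). The adjoint state is continuous on $\bar\Omega$ and vanishes on $\partial\Omega$ [9, Theorem 8.30]. Hence
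$$\mathcal S=\{|\lambda|=\tau\}\quad\text{and}\quad K=\{|\lambda|\ge\tau\}$$
are compact subsets of $\Omega$. The function
$$\theta=\min(|u^*|/\sigma,\,1)$$
equals $0$ outside $K$ and $1$ on $K\setminus\mathcal S$, and $\mathcal F_1=\{0<\theta<1\}$.

For $\gamma>0$ consider the regularized functional of [10, sections 4 and 5],
$$J_\gamma(u)=J(u)+\frac\gamma2|\nabla u|^2_{L^2},\qquad u\in H^1(\Omega).$$
It has minimizers by Rellich's theorem and Fatou's lemma. We introduce
$$W_0(\phi)=h(\sigma\phi)-\tau\sigma\phi,\qquad c_0=\sigma\int_0^1\sqrt{2W_0(\phi)}\,d\phi .$$
By (2.3) and the growth of $h$ at zero and at infinity, $W_0(\phi)\ge c\operatorname{dist}(\phi,\{0,1\})^2$ on $\mathbb R$ for some $c>0$. A length $\ell$ and an energy density $\varepsilon$ are defined by
$$\varepsilon=\frac{\sigma^2}2\ell^4=\frac{c_0\sqrt\gamma}{\ell},\qquad\text{so that}\qquad \varepsilon=\Big(\frac{\sigma^2}{2}\Big)^{1/5}c_0^{4/5}\gamma^{2/5}.\tag{3.1}$$
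The first two expressions measure the tracking error and the interface cost of a control that switches between $0$ and $\sigma$ on the scale $\ell$. For $p=0$ one finds $\varepsilon=\beta\alpha^{-3/5}\gamma^{2/5}$.

### 3.1. The cell problem and the expansion.

Let $Q_L=(0,L)^n$. For $\theta_0\in[0,1]$ define
$$m_L(\theta_0)=\inf\big\{\operatorname{Per}(A;Q_L)+|y|^2_{L^2(Q_L)}:\ -\Delta y=\chi_A-\theta_0\ \text{in } Q_L\big\},$$
where $A\subset Q_L$ is measurable and $y\in L^2(Q_L)$. No boundary condition is imposed on $y$. We set
$$\Lambda(\theta_0)=\sup_{L>0}L^{-n}m_L(\theta_0).$$

**LEMMA 3.1.** *The infimum $m_L$ is attained, and $\Lambda=\lim_{L\to\infty}L^{-n}m_L$. The function $\Lambda$ is bounded and lower semicontinuous. It vanishes at $0$ and $1$ and is positive on $(0,1)$. For $n=1$,*
$$\Lambda(\theta_0)=\frac54\Big(\frac4{45}\,\varrho^2(1+2\varrho)\Big)^{1/5},\qquad \varrho=\theta_0(1-\theta_0).\tag{3.2}$$

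*Proof.* The direct method shows that $m_L$ is attained and lower semicontinuous. Restriction to disjoint subcubes gives $m_{L'}\ge\lfloor L'/L\rfloor^nm_L$, so the supremum is a limit. Stripes of period one give a uniform upper bound. For $\theta_0\in\{0,1\}$ take $\chi_A=\theta_0$ and $y=0$. For $\theta_0\in(0,1)$ no admissible pair has $y=0$, and thus $m_1(\theta_0)>0$.

Let $n=1$ and $\theta_0\in(0,1)$. For an admissible pair of finite energy, $y'$ is continuous and piecewise linear, with slopes $\theta_0$ and $\theta_0-1$. Divide $(0,L)$ at the local minima of $|y'|$ into intervals of lengths $l_i$. On each of them $y$ is monotone, and $|y'|$ first increases and then decreases. Each interval, except possibly the first and the last, contains an interior maximum of $|y'|$, which is a point of $\partial A$.

On each interval $|y'|$ dominates the tent function that has the corresponding slopes and vanishes at both ends. Consequently
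$$\int y^2\ge\frac1{2l_i}\iint\big(y(r)-y(r')\big)^2\,dr\,dr'\ge c_1l_i^5 ,$$
where the integrals are over the $i$th interval and $c_1$ is the variance of the primitive of the tent on $(0,1)$. That primitive equals $\theta_0r^2/2$ up to $r=1-\theta_0$ and $\varrho/2-(1-\theta_0)(1-r)^2/2$ afterwards. Integration gives $c_1=\varrho^2(1+2\varrho)/45$. Hence
$$m_L\ge\sum_i(1+c_1l_i^5)-2\ge L\min_{l>0}\big(l^{-1}+c_1l^4\big)-2=\tfrac54(4c_1)^{1/5}L-2 .$$
The periodic function of mean zero whose derivative consists of tents of the optimal length, with alternating signs, attains this bound up to $O(1)$. ∎

The last computation is akin to the classical extremal properties of Euler splines [11]. We do not determine $\Lambda$ explicitly for $n=2,3$.

**THEOREM 3.2.** *Let $n\le3$, $E=-\Delta$, and $g\in L^2(\Omega)$, and let $h$ be given by (2.2). Let $z\in L^2(\Omega)\cap H^2_{loc}(\Omega)$, and put*
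$$\mathcal C=\int_\Omega\Lambda(\theta)\,d\omega=\int_{\mathcal F_1}\Lambda\Big(\frac{|g+\Delta z|}{\sigma}\Big)\,d\omega .$$
*Then, as $\gamma\to0^+$,*
$$\min J_\gamma=\inf J+\big(\mathcal C+o(1)\big)\Big(\frac{\sigma^2}{2}\Big)^{1/5}c_0^{4/5}\,\gamma^{2/5},\tag{3.3}$$
*and any minimizers $u_\gamma$ of $J_\gamma$ satisfy*
$$|x(u_\gamma)-x^*|^2_{L^2}=\big(\tfrac25\mathcal C+o(1)\big)\varepsilon,\qquad \gamma|\nabla u_\gamma|^2_{L^2}=\big(\tfrac45\mathcal C+o(1)\big)\varepsilon .\tag{3.4}$$
*The unregularized problem has a solution if and only if $\mathcal C=0$, that is, if and only if $\min J_\gamma-\inf J=o(\gamma^{2/5})$.*

The proof occupies the next three subsections.

### 3.2. Lower bound.

This part requires only $z\in L^2(\Omega)$.

**PROPOSITION 3.3.** *For every $b>0$ and every family $u_\gamma\in H^1(\Omega)$,*
$$\liminf_{\gamma\to0^+}\frac1\varepsilon\int_\Omega\Big(\frac b2|x(u_\gamma)-x^*|^2+W(\cdot,u_\gamma)+\frac\gamma2|\nabla u_\gamma|^2\Big)d\omega\ \ge\ b^{1/5}\int_\Omega\Lambda(\theta)\,d\omega .$$

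*Proof.* We argue along an arbitrary sequence $\gamma\to0$. Put $\ell_b=b^{-1/5}\ell$, so that $\frac b2\sigma^2\ell_b^4=c_0\sqrt\gamma/\ell_b=b^{1/5}\varepsilon$. Let $e_\gamma$ be the integrand divided by $b^{1/5}\varepsilon$, extended by zero outside $\Omega$. We claim that for fixed $L$ and almost every $\omega_0\in\mathcal S$,
$$\liminf_{\gamma\to0}\int_{Q_L}e_\gamma(\omega_0+\ell_b\xi)\,d\xi\ge m_L(\theta(\omega_0)).\tag{3.5}$$
Integrating over $\omega_0$ and using the theorems of Fubini and Fatou, we then get $\liminf\int_\Omega e_\gamma\ge\int_{\mathcal S}L^{-n}m_L(\theta)$. The assertion follows as $L\to\infty$, since $\Lambda(\theta)=0$ outside $\mathcal S$.

To prove (3.5), let $\omega_0\in\mathcal S$ be a Lebesgue point of $u^*$. Since $h$ is even, we may assume that $\lambda(\omega_0)=-\tau$. Pass to a subsequence that realizes the lower limit, which we may assume finite. As functions of $\xi\in Q_L$ set
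$$\phi=u_\gamma/\sigma,\qquad y=\big(x^*-x(u_\gamma)\big)/(\sigma\ell_b^2).$$
Then $-\Delta y=\phi-u^*/\sigma$, where $u^*/\sigma\to\theta(\omega_0)$ in $L^1(Q_L)$. The inequality between the arithmetic and geometric means gives
$$e_\gamma\ge y^2+\frac{\sigma}{c_0}\sqrt{2W}\,|\nabla_\xi\phi| .$$
By continuity of $\lambda$ we have $W\ge W_0(\phi)-o(1)|\phi|$ uniformly on $Q_L$. Since $\int_{Q_L}W\,d\xi=O(\varepsilon)$, it follows that $\operatorname{dist}(\phi,\{0,1\})\to0$ in $L^2(Q_L)$.

For small $\kappa>0$ define the bounded Lipschitz function
$$\Gamma(s)=\frac\sigma{c_0}\int_0^s\chi_{(0,1)}\sqrt{2(W_0-\kappa)_+}\,ds',\qquad 0<\Gamma(1)\le1 .$$
For small $\gamma$ we have $e_\gamma\ge y^2+|\nabla_\xi\Gamma(\phi)|$. Moreover, $\Gamma(\phi)-\Gamma(1)\chi_{\{\phi>1/2\}}\to0$ in $L^2(Q_L)$. By compactness in $BV$, along a further subsequence $\phi\to\chi_A$ in $L^2(Q_L)$ for some set $A$, and $y\rightharpoonup y_\infty$. The pair $(A,y_\infty)$ is admissible for $m_L(\theta(\omega_0))$. By lower semicontinuity, the left side of (3.5) is at least
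$$\Gamma(1)\operatorname{Per}(A;Q_L)+|y_\infty|^2_{L^2}\ge\Gamma(1)\,m_L(\theta(\omega_0)).$$
Finally, $\Gamma(1)\to1$ as $\kappa\to0$. ∎

### 3.3. Two constructions.

For a bounded open set $A$ put $d_A=\operatorname{dist}(\cdot,\mathbb R^n\setminus A)$ and
$$N(A)=\sup_{r>0}\ r^{-1}\operatorname{meas}\{\omega\in A:d_A(\omega)<r\}.$$
This quantity scales like a perimeter, is finite for smooth sets, and is subadditive on disjoint open sets.

We shall use a result of Wongkew [18]. For $r\le1$, the points of the unit cube within distance $r$ of the zero set of a nonzero polynomial form a set of measure at most $Cr$. Here $C$ depends only on $n$ and the degree.

**LEMMA 3.4.** *Let $Q$ be an open cube of side $s$ and let $v:Q\to[0,1]$ be measurable. There is an open set $A\subset Q$ such that*
$$N(A)\le Cs^{n-1},\qquad |\chi_A-v|_{L^2(Q)}^2\le2\min\Big(\int_Qv,\ \int_Q(1-v)\Big),$$
*and, for $1\le k\le4$ and $\varphi\in H^k(Q)$,*
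$$\Big|\int_Q(\chi_A-v)\varphi\Big|\le Cs^k|\chi_A-v|_{L^2(Q)}|D^k\varphi|_{L^2(Q)} .$$
*The constant $C$ depends only on $n$.*

*Proof.* By scaling we may take $Q=Q_1$. For $i\ge2$ let $v_i=\frac1i+(1-\frac2i)v$. Minimize $\int_Q(P_+-v_iP)$ over the polynomials $P=\xi_1^4+q$ with $\deg q\le3$. The integrand is at least $|P|/i$, so there is a minimizer $P_i$. The set $\{P_i=0\}$ is null, and differentiation gives
$$\int_Q(\chi_{\{P_i>0\}}-v_i)\,q=0\quad\text{whenever }\deg q\le3 .$$
Along a subsequence, $P_i/|P_i|_{L^2(Q)}$ converges to a nonzero polynomial $P$ of degree at most four. Let $A=Q\cap\{P>0\}$. Then $\chi_{\{P_i>0\}}\to\chi_A$ a.e. in $Q$, so $\chi_A-v$ is orthogonal to all polynomials of degree at most three.

The last estimate now follows from the Poincaré inequality of order $k$. The second follows from $\operatorname{meas}A=\int_Q v$. The first follows from Wongkew's bound, because $\partial A\subset\partial Q\cup\{P=0\}$. ∎

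The next lemma turns a minimizer of the cell problem into a pattern that can be placed next to other patterns and adapted to a nonconstant volume fraction. We write
$$[F]_L=\sup\big\{\langle F,\varphi\rangle:\ \varphi\in H^2(Q_L),\ |D^2\varphi|_{L^2(Q_L)}\le1\big\}.$$

**LEMMA 3.5.** *Let $\theta_0\in(0,1)$ and $\mu>0$. For every sufficiently large integer $L$ there are $\delta>0$, a smooth open set $A_0\Subset Q_L$, and $y_0\in H^2_0(Q_L)$ with*
$$\operatorname{Per}(A_0)+|y_0|^2_{L^2}\le(\Lambda(\theta_0)+\mu)L^n$$
*and with the following property. Whenever $|\vartheta-\theta_0|_{L^2(Q_L)}\le\delta$, there is an open set $A_1\subset Q_L\setminus A_0$ such that*
$$N(A_1)+[\chi_{A_0\cup A_1}-\vartheta+\Delta y_0]_L^2\le\mu L^n .$$

*Proof. Step 1: objects that do not depend on $L$.* Fix $\nu\in(0,\frac14)$ and $\zeta\in C_c^\infty(Q_1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[\nu,1-\nu]^n$. Let $O=\{\xi\in Q_1:\zeta(\xi)<1\}$, and let $\|\cdot\|$ denote the norm of $H^2(Q_1)^*$.

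Fix a nonzero function $b_0\ge0$ in $C_c^\infty(O)$. For $F\in H^2(Q_1)^*$, let $\Pi F$ be the unique product of $b_0$ with an affine function such that $F-\Pi F$ annihilates all affine functions. There is a constant $C_\nu$ with
$$|\Pi F|_{L^\infty}+[F-\Pi F]_1\le C_\nu\|F\|.\tag{3.6}$$

The operator $Tb=2\operatorname{div}(b\nabla\zeta)-b\Delta\zeta$ is compact from $L^2(Q_1)$ to $H^2(Q_1)^*$, and $Tb$ depends only on $b|_O$. Hence there is a finite set $\mathcal B\subset C_c^\infty(O)$ with the following property. For each $b$ with $|b|_{L^2}^2\le\Lambda(\theta_0)$, some $b'\in\mathcal B$ satisfies $\|Tb-Tb'\|\le\nu/C_\nu$.

*Step 2: cutting off.* For a function $F$ on $Q_1$ write $F^L=L^{-2}F(\cdot/L)$, so that $[F^L]_L=L^{n/2}[F]_1$. Let $(A,y)$ attain $m_L(\theta_0)\le\Lambda(\theta_0)L^n$. Then $y\in H^2_{loc}(Q_L)$, and $b=y(L\,\cdot)$ satisfies $|b|^2_{L^2(Q_1)}\le\Lambda(\theta_0)$. Choose $b'\in\mathcal B$ accordingly and put
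$$y_0=\zeta(\cdot/L)\,y,\qquad v_0=\theta_0+\zeta(\cdot/L)(\chi_A-\theta_0).$$
Then $0\le v_0\le1$ and $v_0-\theta_0+\Delta y_0=(Tb)^L$.

Let $j=\lceil\nu L\rceil$, which is at most $2\nu L$ for large $L$. Let $Q'=(j,L-j)^n$ and $\delta=\nu L^{n/2-2}/(2C_\nu)$. We shrink $A\cap Q'$ slightly towards the center of $Q'$ and approximate it by smooth sets [13, Theorem 13.8]. This gives $A_0\Subset Q'$ with
$$|\chi_{A_0}-\chi_{A\cap Q'}|_{L^2}\le\delta,\qquad \operatorname{Per}(A_0)\le\operatorname{Per}(A;Q_L)+2nL^{n-1}+1 .$$
The first inequality of the lemma therefore holds for large $L$.

*Step 3: correcting the moments.* Let $v_1=\chi_{A_0}$ in $Q'$ and $v_1=v_0$ elsewhere. Given $\vartheta$, define $F$ by
$$F^L=v_1-\vartheta+\Delta y_0-(Tb')^L=(Tb-Tb')^L+(v_1-v_0)+(\theta_0-\vartheta).$$
Then $\|F\|\le\nu/C_\nu+2\delta L^{2-n/2}=2\nu/C_\nu$. Put $v=v_1-(Tb'+\Pi F)^L$. By (3.6),
$$[v-\vartheta+\Delta y_0]_L=L^{n/2}[F-\Pi F]_1\le2\nu L^{n/2}.$$

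The function $Tb'+\Pi F$ is bounded independently of $L$ and $\vartheta$. It is supported in a fixed compact subset of $O$, on which $\zeta\le1-c$ for some $c>0$. The corresponding part of $Q_L$ lies outside $Q'$, and there $c\,\theta_0\le v_1\le1-c(1-\theta_0)$. Since $v-v_1=O(L^{-2})$, for large $L$ we have $0\le v\le1$, and $v=\chi_{A_0}$ in $Q'$.

*Step 4: rounding.* The frame $Q_L\setminus Q'$ consists of at most $4n\nu L^n$ unit cubes. Apply Lemma 3.4 to $v$ on each of them, and let $A_1$ be the union of the resulting sets. The case $k=2$ of that lemma and the Cauchy–Schwarz inequality give
$$N(A_1)+[\chi_{A_0\cup A_1}-v]_L^2\le C\nu L^n,$$
with $C$ depending only on $n$. It remains to choose $\nu$ small in terms of $\mu$ and $n$. ∎

### 3.4. Upper bound.

**PROPOSITION 3.6.** *Under the assumptions of Theorem 3.2,*
$$\limsup_{\gamma\to0^+}\varepsilon^{-1}(\min J_\gamma-\inf J)\le\mathcal C .$$

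*Proof.* We argue along an arbitrary sequence $\gamma\to0$. Fix $\eta\in(0,1)$. Constants $C$ may depend on $\eta$ and the data, but not on $L$, $\mu$, $\gamma$, or the cube under consideration. We write $|Q|$ for $\operatorname{meas}Q$.

*Step 1: preliminaries.* Since $z-x^*\in H^2_{loc}(\Omega)$, we have $\lambda\in H^4_{loc}(\Omega)\subset C^2(\Omega)$. Choose $\sigma_1\in(0,\sigma)$ with $h''>0$ on $[\sigma_1,\infty)$. Choose an open set $\Omega'$ with $K\subset\Omega'\Subset\Omega$ such that $|\lambda|>h'(\sigma_1)$ on its closure. Define $V$ and $\psi$ there by
$$h'(V)=-\lambda,\quad |V|>\sigma_1,\qquad \psi=-h(V)-\lambda V .$$
These are smooth functions of $\lambda$, so they belong to $H^4(\Omega')\cap C^2(\overline{\Omega'})$. On $\mathcal S$ we have $|V|=\sigma$ and $\psi=0$. Distinguishing the cases $|\lambda|<\tau$, $|\lambda|=\tau$, and $|\lambda|>\tau$, we obtain
$$u^*=\theta V,\qquad W(\cdot,v)=h(v)+\lambda v+\theta\psi\quad\text{in }\Omega'.$$
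Outside $K$, both $u^*$ and $W(\cdot,0)$ vanish.

For $\kappa>0$, let $\Theta:[0,R]\to[0,1]$ be the inverse of $\phi\mapsto\sigma\int_0^\phi(2W_0+2\kappa)^{-1/2}$, and extend it by $1$ beyond $R$. Put $\mathcal K_0=W_0(\Theta)+\frac{\sigma^2}2\Theta'^2$. We fix $\kappa$ so small that
$$\int_0^R\mathcal K_0\,dr\le\sigma\int_0^1\sqrt{2W_0+2\kappa}\,d\phi\le(1+\eta)c_0 .\tag{3.7}$$

*Step 2: localization.* Fix an integer $L\ge1$. Consider those open cubes $Q$ of a grid of mesh $L\ell$ whose closure meets $K$. For small $\gamma$ they lie in $\Omega'$, and $L\ell\le1$. Let $\|\cdot\|_Q$ be the norm of $H^2(Q)^*$. Let $C_1$ be the norm of the Dirichlet solution operator $(-\Delta)^{-1}:L^2(\Omega)\to H^2(\Omega')$, and put $M=\frac12(1+\eta^{-1})C_1^2$. Define
$$\mathcal E(Q)=\inf\Big\{\int_Q\Big(W(\cdot,u)+\frac\gamma2|\nabla u|^2\Big)+\frac{1+\eta}2|y|^2_{L^2(Q)}+M\|u-u^*+\Delta y\|_Q^2\Big\},$$
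where the infimum is over $u\in H^1_0(Q)$ and $y\in H^2_0(Q)$.

Choose such a pair in every cube, and let $u$ and $y$ be the combined functions, extended by zero. With $w=u-u^*+\Delta y$ we have $x^*-x(u)=y+(-\Delta)^{-1}w$. By duality,
$$|(-\Delta)^{-1}w|_{L^2}^2\le C_1^2\sum_Q\|w\|_Q^2 .$$
Hence (2.5) implies
$$\frac{\min J_\gamma-\inf J}{\varepsilon}\le\frac1\varepsilon\sum_Q\mathcal E(Q)=\int_{\Omega'}f_{L,\gamma}\,d\omega ,\tag{3.8}$$
where $f_{L,\gamma}=\mathcal E(Q)/(\varepsilon|Q|)$ on each of the cubes and $f_{L,\gamma}=0$ elsewhere.

*Step 3: controls associated with sets.* For an open set $A\subset Q$ put $u_A=\Theta(d_A/\sqrt\gamma)\,V\in H^1_0(Q)$. Since $\nabla V$ is bounded, almost everywhere in $Q$ we have
$$W(\cdot,u_A)+\frac\gamma2|\nabla u_A|^2\le\psi(\theta-\chi_A)+\chi_A\,\mathcal K(\cdot,d_A/\sqrt\gamma)+C\sqrt\gamma ,$$
where, for $r>0$,
$$\mathcal K(\cdot,r)=h(\Theta(r)V)+\lambda\Theta(r)V+\psi+\tfrac12V^2\Theta'(r)^2 .$$
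The function $\mathcal K$ is bounded and vanishes for $r>R$. As $\omega\to\omega_0\in\mathcal S$, it converges to $\mathcal K_0$ uniformly in $r$. The first two properties and the definition of $u_A$ give
$$\int_A|\mathcal K(\cdot,d_A/\sqrt\gamma)|+|u_A-\chi_AV|_{L^1(Q)}\le C\sqrt\gamma\,N(A).\tag{3.9}$$
Since $n\le3$, we have $|\varphi|_{L^\infty(Q)}\le C|Q|^{-1/2}|\varphi|_{H^2(Q)}$, and thus $\|u_A-\chi_AV\|_Q^2\le C\gamma N(A)^2/|Q|$. Altogether, for every $y\in H^2_0(Q)$,
$$\begin{aligned}\mathcal E(Q)\le{}&\int_Q\psi(\theta-\chi_A)+\int_A\mathcal K(\cdot,d_A/\sqrt\gamma)+\frac{1+\eta}2|y|^2_{L^2(Q)}\\&+2M\|V(\chi_A-\theta)+\Delta y\|_Q^2+C\Big(\sqrt\gamma\,|Q|+\frac{\gamma N(A)^2}{|Q|}\Big).\end{aligned}\tag{3.10}$$
Recall that $\sqrt\gamma$ is a fixed multiple of $\ell^5$. If $N(A)=O(|Q|/\ell)$, the last term is therefore $O(\ell\varepsilon|Q|)$.

*Step 4: an integrable majorant.* Divide $Q$ into cubes of side $s$, where $s=\ell$ or $s=L\ell$. Apply Lemma 3.4 to $\theta$ on each of them, and let $A$ be the union of the resulting sets. Then $N(A)\le C|Q|/s$. Put
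$$\rho^2=|Q|^{-1}\int_Q|\chi_A-\theta|^2\le1,\qquad \Psi_Q^2=|Q|^{-1}\int_Q|D^4\psi|^2 .$$
We use (3.10) with $y=0$. The first term is estimated by Lemma 3.4 with $k=4$, and the second by (3.9). The dual norm is estimated by Lemma 3.4 with $k=2$, applied to $V\varphi$ for $\varphi\in H^2(Q)$. The result is
$$f_{L,\gamma}\le C\big((s/\ell)^4\rho\,(1+\Psi_Q)+\ell/s+\ell\big)\quad\text{on }Q.\tag{3.11}$$
Let $H$ be the Hardy–Littlewood maximal function of $\chi_{\Omega'}|D^4\psi|^2$. The choice $s=\ell$ gives
$$0\le f_{L,\gamma}\le C(1+H^{1/2}).\tag{3.12}$$
The right side is integrable over $\Omega'$, because $H$ belongs to weak $L^1$.

*Step 5: pointwise limits.* We claim that for almost every $\omega_0\in\Omega'$,
$$\limsup_{L\to\infty}\ \limsup_{\gamma\to0}f_{L,\gamma}(\omega_0)\le(1+\eta)\Lambda(\theta(\omega_0)).\tag{3.13}$$
For $\omega_0\notin K$ the inner limit is zero. Let $\omega_0\in K$ be a Lebesgue point of $\theta$ with $H(\omega_0)<\infty$ that lies on none of the countably many grid faces. Let $Q=\omega_Q+\ell Q_L$ be the cube containing it, and put $\theta_0=\theta(\omega_0)$.

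Suppose first that $\theta_0\in\{0,1\}$. Take $s=L\ell$ in (3.11). Lemma 3.4 shows that $\rho\to0$ as $\gamma\to0$, while $\Psi_Q$ stays bounded. The inner limit in (3.13) is then at most $C/L$, as required.

Suppose next that $\theta_0\in(0,1)$, so that $\omega_0\in\mathcal S$. The derivatives of $V$ and $\psi$ vanish a.e. on $\mathcal S$. By Taylor's formula and (2.6), after discarding a null set of points $\omega_0$ we have, for fixed $L$,
$$\sup_Q|V-V(\omega_0)|=o(\ell^2),\qquad \int_Q|\psi|=o(\ell^4|Q|).\tag{3.14}$$
Fix $\mu>0$, and let $L$ be so large that Lemma 3.5 applies. The function $\vartheta=\theta(\omega_Q+\ell\,\cdot)$ tends to $\theta_0$ in $L^2(Q_L)$. For small $\gamma$ we may therefore take the set $A_1$ given by that lemma and put
$$A=\omega_Q+\ell(A_0\cup A_1),\qquad y(\omega_Q+\ell\xi)=V(\omega_0)\,\ell^2y_0(\xi).$$

We estimate the terms of (3.10). The first and the last are $o(\varepsilon|Q|)$, by (3.14) and by $N(A)\le\ell^{n-1}(N(A_0)+\mu L^n)$. Scaling, (3.14), and Lemma 3.5 give
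$$\tfrac12|y|_{L^2(Q)}^2=\varepsilon\ell^n|y_0|^2_{L^2},\qquad \|V(\chi_A-\theta)+\Delta y\|_Q\le\big(\sigma\sqrt\mu+o(1)\big)\ell^2|Q|^{1/2}.$$
By (3.9), the set $A_1$ contributes at most $C\mu\varepsilon|Q|$ to the integral of $\mathcal K$. The set $A_0$ is smooth and fixed, and $\sqrt\gamma/\ell\to0$. By the coarea formula, (3.7), and (3.1), its contribution is
$$\ell^{n-1}\sqrt\gamma\,\Big(\operatorname{Per}(A_0)\int_0^R\mathcal K_0\,dr+o(1)\Big)\le\varepsilon\ell^n\big((1+\eta)\operatorname{Per}(A_0)+o(1)\big).$$
Since $|Q|=L^n\ell^n$, we conclude that for all large $L$
$$\limsup_{\gamma\to0}f_{L,\gamma}(\omega_0)\le(1+\eta)(\Lambda(\theta_0)+\mu)+C\mu .$$
As $\mu$ is arbitrary, (3.13) follows.

Finally, (3.12) allows us to apply the reverse Fatou lemma in (3.8), first as $\gamma\to0$ and then as $L\to\infty$. By (3.13), the upper limit in the proposition is at most $(1+\eta)\mathcal C$. Letting $\eta\to0$ completes the proof. ∎

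*Proof of Theorem 3.2.* The two expressions for $\mathcal C$ agree by Theorem 2.4(i). The expansion (3.3) follows from (2.5), Proposition 3.3 with $b=1$, and Proposition 3.6. By Lemma 3.1, $\mathcal C=0$ if and only if $\mathcal F_1$ is null. By Proposition 2.1 this is equivalent to existence.

To prove (3.4), put
$$X_\gamma=\frac1{2\varepsilon}|x(u_\gamma)-x^*|^2_{L^2},\qquad Y_\gamma=\frac\gamma{2\varepsilon}|\nabla u_\gamma|^2_{L^2}.$$
Subtracting (3.3) from the inequality of Proposition 3.3 gives
$$\liminf_{\gamma\to0}\,(b-1)X_\gamma\ge(b^{1/5}-1)\,\mathcal C\quad\text{for all }b>0 .$$
Dividing by $b-1$ and letting $b\to1$ from both sides, we obtain $X_\gamma\to\mathcal C/5$. Similarly, $\min J_{b\gamma}\le J_{b\gamma}(u_\gamma)$ and (3.3) give $\liminf(b-1)Y_\gamma\ge(b^{2/5}-1)\mathcal C$. Hence $Y_\gamma\to2\mathcal C/5$. ∎

*Remark* 3.7. The constant can be bounded in terms of the data alone. By Theorem 2.4(i),
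$$\mathcal C\le\int_{\{0<|g+\Delta z|<\sigma\}}\Lambda\Big(\frac{|g+\Delta z|}\sigma\Big)\,d\omega .$$
If $(\alpha,\beta)$ is replaced by $(t\alpha,t\beta)$, the right side does not change. By Theorem 2.4(ii), $\mathcal C$ converges to it as $t\to0$.

*Example* 3.8. Let $\Omega=(0,1)$, $p=0$, $g=0$, and $z(\omega)=\frac12\omega(1-\omega)$, so that $|u^\dagger|=1$. By Corollary 2.5, an optimal control exists whenever $2\beta\le\alpha$. For each fixed ratio $\beta/\alpha>\frac12$, there is none once $\alpha$ is small enough.

Take $\beta=2\alpha$. Then $\sigma=2$ and $\theta=\frac12$ on $\mathcal F_1$, and (3.2) and (3.3) yield
$$\min J_\gamma=\inf J+\frac{5\operatorname{meas}\mathcal F_1}{2\cdot120^{1/5}}\,(\alpha\gamma)^{2/5}+o(\gamma^{2/5})\quad\text{as }\gamma\to0 .$$
By Theorem 2.4(ii), $\operatorname{meas}\mathcal F_1\to1$ as $\alpha\to0$.
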